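# On the Price of Restarts in Single-timescale Actor-critic

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted actor-critic method can sample the visitation distribution by restarting its Markov chain with probability $1-\gamma$. In several algorithms, including that of Chen & Zhao (2025), the restarted state also enters the actor's temporal difference error. We ask how much return this costs. With rewards in $[0,1]$, every equilibrium of the resulting update is within $1$ of optimal. We show that the iterates can nevertheless lose the whole horizon $H=1/(1-\gamma)$, up to an additive constant. For every $\gamma\ge0.96$ we construct an ergodic two-action MDP with optimal return at least $H-4$. On it, the tabular softmax algorithm started from the uniform policy never exceeds return $20$, with probability tending to one as the run grows. Deleting one factor $\gamma$ from the update makes it converge to the optimum of the same MDP. As $\gamma\to1$, ten states with uniform restarts already allow a permanent loss of $H/13$.

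## 1. Introduction

The policy gradient of a discounted problem is an average over the discounted visitation distribution. A standard way to sample this distribution online is to restart the actor's chain with probability $1-\gamma$ at each step. Chen & Zhao (2025) use this device to analyze single-timescale actor-critic with Markovian sampling.

Their algorithm uses the next state of the restarted chain both as the next sample and inside the actor's temporal difference (TD) error. The second use discounts the future twice. The actor therefore ranks actions by $r+\gamma^2PV$ instead of $Q=r+\gamma PV$.

There are good reasons to expect little harm. Since $r+\gamma^2PV=\gamma Q+(1-\gamma)r$, the error has size $1-\gamma$, while action values range up to $H$. It depends on neither time nor the policy. Moreover, every equilibrium loses at most one reward. To our knowledge, it has not been asked whether the iterates have a comparable guarantee. We show that they do not.

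1. We determine the worst-case loss of the algorithm up to an additive constant: it lies between $H-24$ and $H$ (Theorem 5.1). The lower bound holds for all iterates simultaneously, with Markovian samples, a learned critic, no approximation error and a uniform initial policy.

2. We show that the same loss occurs for every positive coefficient of the next-state value in the actor's TD error, except the coefficient $1$.

3. We show that a constant fraction of $H$ can be lost with ten states and a uniform restart distribution (Theorem 5.2). A loss of this order thus needs neither a large MDP nor a large distribution mismatch.

*Table 1.* Long-run loss $J^*-J$ with tabular policies and rewards in $[0,1]$.

| Reference | Actor signal | Object | Worst-case loss |
|---|---|---|---|
| Agarwal et al. (2021) | Exact gradient | Limit | $0$ |
| Li et al. (2023) | Exact gradient | Iterates | Vanishes, possibly after exponential time |
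| Chen & Zhao (2025) | Restarted TD error | Gradient norm | Not addressed |
| Proposition 3.2, after Kleinberg et al. (2016) | Restarted TD error | Equilibria | $\le1$ |
| Theorem 5.1 | Restarted TD error | Every iterate | $\ge H-24$ |
| Theorem 5.2, ten states | Restarted TD error | Every iterate | $\ge H/13$ |

### 1.1. Related Work

**Restart sampling.** The restart kernel goes back to Konda & Tsitsiklis (2003). Shen et al. (2023) and Chen et al. (2022) evaluate the TD error at a true successor, which avoids the bias. Appendix D.1 of arXiv:2612.33575 observes that a post-restart sample evaluates the wrong kernel. The restarted successor is used by Xu et al. (2020, Algorithm 1), Chen & Zhao (2025) and Wang et al. (2026). Our contribution concerns the cost of the bias, not its existence.

**Present bias.** The weights $1,\gamma^2,\gamma^3,\dots$ describe a quasi-hyperbolic agent (Phelps & Pollak, 1968). Eshwar et al. (2024) give a learning algorithm for such agents whose limit, if it exists, is an equilibrium. Kleinberg et al. (2016, Theorem 2.1) bound the equilibrium cost on acyclic graphs. Proposition 3.2(a) is the MDP form of their bound.

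**Softmax policy gradient.** Exact softmax gradient ascent is globally convergent (Agarwal et al., 2021), although it can be exponentially slow (Li et al., 2023). Approximate policy iteration and inexact mirror descent have error floors proportional to the evaluation error (Bertsekas & Tsitsiklis, 1996; Xiao, 2022). Nota & Thomas (2020) show that a different biased update can have a pessimal fixed point when states share parameters. In our examples all equilibria are nearly optimal, and the loss comes from an oscillation that the algorithm generates itself.

**Borrowed techniques.** Our oscillator is a twisted ring counter whose phases grow geometrically, as in Shapley's (1964) example for fictitious play. Our corridors are inspired by the chain example for approximate policy iteration in Bertsekas & Tsitsiklis (1996). We use mirror coordinates for a reparameterized gradient flow (Amid & Warmuth, 2020) and the Poisson equation for Markovian noise (Benveniste et al., 1990).

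**Notation.** We write $h=1-\gamma$, $H=1/h$ and $\Delta f(s)=f(s,1)-f(s,0)$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1_s$ is a coordinate vector.

## 2. Preliminaries

**Markov Decision Process.** We consider a finite state space $\mathcal S$, actions $\{0,1\}$, a kernel $P$, rewards $r\in[0,1]$ and an initial distribution $\eta$. A policy is a vector $p\in[0,1]^{\mathcal S}$, where $p_s$ is the probability of action $1$. Its value functions are $V_p$ and $Q_p$, its return is $J(p)=\sum_s\eta(s)V_p(s)$, and $J^*=\max_pJ(p)$. Its discounted visit counts are
$$n_p(s)=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s),$$
so $\eta(s)\le n_p(s)\le H$. The visitation distribution $\nu_p=hn_p$ is stationary for the restart kernel $\widehat P=\gamma P+h\eta$. We omit the subscript $p$ when it is clear.

**Softmax policies.** We take $p_s=\pi_\theta(1|s)=1/(1+e^{-\theta_s})$, so that $\nabla\log\pi_\theta(a|s)=(a-p_s)\mathbf 1_s$. Using one logit per action only doubles the actor's stepsize. We write $J(\theta)$ and $V_\theta$ for the return and value function of this policy.

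## 3. Actor-Critic with Restarts

Algorithm 1 has a coefficient $g>0$ in the actor's TD error. The choice $g=\gamma$ is the algorithm of Chen & Zhao (2025) with tabular features.

**Algorithm 1** Single-timescale actor-critic with restarts

1. **Initialize:** $\theta_0$, $\omega_0$, states $s_0,\hat s_0\sim\eta$, and stepsizes $\alpha=c/\sqrt T$, $\beta=1/\sqrt T$.
2. **for** $t=0,\dots,T-1$ **do**
3. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$.
4. Draw $\hat a_t\sim\pi_{\theta_t}(\cdot|\hat s_t)$ and $\hat s_{t+1}\sim\widehat P(\cdot|\hat s_t,\hat a_t)$.
5. Set $\delta_t=r(s_t,a_t)+\gamma\omega_t(s_{t+1})-\omega_t(s_t)$ and $\omega_{t+1}=\mathrm{proj}_{\bar\omega}(\omega_t+\beta\delta_t\mathbf 1_{s_t})$.
6. Set $\hat\delta_t=r(\hat s_t,\hat a_t)+g\,\omega_t(\hat s_{t+1})-\omega_t(\hat s_t)$ and $\theta_{t+1}=\theta_t+\alpha\hat\delta_t\nabla\log\pi_{\theta_t}(\hat a_t|\hat s_t)$.
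7. **end for**

Here $\mathrm{proj}_{\bar\omega}$ projects onto the Euclidean ball of radius $\bar\omega$. Define
$$\chi=\frac{1-g}{g},\qquad D_s(p)=\Delta Q_p(s)+\chi\,\Delta r(s),\qquad F_s(p)=n_p(s)D_s(p).$$

**Proposition 3.1.** *If $\omega_t=V_{\theta_t}$ and $\hat s_t\sim\nu_p$, then coordinate $s$ of the actor's increment has mean $gh\alpha\,p_s(1-p_s)F_s(p)$.*

Thus $g=1$ gives the policy gradient, and $g=\gamma$ does not. The difference is missed in Step 4 of the proofs of Lemmas C.2 and C.3 of Chen & Zhao (2025), where a transition drawn from $\widehat P$ is treated as drawn from $P$. We do not use their convergence theorem.

Put $y_s=Y(\theta_s)$, where $Y(\theta)=2\theta+2\sinh\theta$. Since $Y'(\theta_s)=1/(p_s(1-p_s))$, the *mean flow* in the time $\tau=gh\alpha t$ is
$$y'=F(p).$$
Call $p$ an *equilibrium* if $(a-p_s)D_s(p)\le0$ for all $s$ and $a$. Equilibria exist by Kakutani's theorem.

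**Proposition 3.2.**

*(a) Every equilibrium satisfies $J^*-J(p)\le|1-g|H$. For $g=\gamma$ this bound is $1$.*

*(b) Let $\eta>0$. If $V$ converges along the mean flow, its limit obeys the same bound. For $g=1$ it always converges.*

*(c) Along the natural-gradient flow $\theta'=D$ from $\theta=0$, the average of $J^*-J$ over $[0,\tau]$ is at most $|1-g|H+gH(\log2)/\tau$.*

A larger loss therefore requires both persistent oscillation and the weights that distinguish the ordinary gradient from the natural one.

## 4. Assumptions

Our examples satisfy the following conditions.

**Assumption 4.1** (Full support). All transition probabilities $P(s'|s,a)$ and all initial probabilities $\eta(s)$ are positive.

**Assumption 4.2** (Projection radius). We have $\|\omega_0\|\le\bar\omega$ and $\|V_p\|\le\bar\omega$ for every $p$.

Assumption 4.1 makes the critic's chain uniformly ergodic, with stationary law $\mu_p\ge\min P$. The state kernel $P_p$ is nonexpansive in $L^2(\mu_p)$, so
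$$v^\top\mathrm{diag}(\mu_p)(I-\gamma P_p)v\ge\lambda_0\|v\|^2,\qquad\lambda_0=h\min P.\tag{1}$$
The softmax policy and its score are bounded and Lipschitz. Hence all three assumptions of Chen & Zhao (2025) hold, with $\epsilon_{\rm app}=0$.

Call a continuous function $y$ on an interval starting at $0$ a *$\zeta$-path* if, throughout that interval,
$$\Big\|y(\tau)-y(0)-\int_0^\tau F(p)\Big\|_\infty\le\zeta(1+\tau).$$

**Proposition 4.3.** *Suppose Assumptions 4.1 and 4.2 hold, and fix $g$, $\theta_0$ and $\zeta>0$. There is $c_0>0$ with the following property. For each $c\in(0,c_0]$, with probability $1-\mathcal O(\log T/\sqrt T)$, the linear interpolation of $Y(\theta_0),\dots,Y(\theta_T)$ at the times $gh\alpha t$ is a $\zeta$-path.*

This covers the entire run, whose length $ghc\sqrt T$ diverges. In exchange, our constructions must tolerate an error that grows linearly in time.

## 5. Main Results

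In both theorems $\bar\omega$ is any radius allowed by Assumption 4.2, and $c_0$ may depend on it.

**Theorem 5.1.** *Let $\gamma\in[0.96,1)$ and $g>0$ with $g\ne1$. There are an MDP satisfying Assumption 4.1, with $J^*\ge H-4$, and a constant $c_0>0$ such that the following hold for $\theta_0=0$ and every $c\in(0,c_0]$.*

*(a) Algorithm 1 with coefficient $g$ satisfies*
$$\mathbb P\Big(\max_{0\le t\le T}J(\theta_t)\le20\Big)\ge1-\mathcal O\Big(\frac{\log T}{\sqrt T}\Big).$$

*(b) Algorithm 1 with coefficient $1$ satisfies $J(\theta_T)\to J^*$ in probability as $T\to\infty$.*

*The number of states is polynomial in $H$ and $1/|\chi|$.*

For example, let $g=\gamma=0.999$. The optimum is at least $996$ and every equilibrium earns at least $995$, while the iterates earn at most $20$. No policy loses more than $H$, so the theorem is sharp up to the additive constant $24$.

**Theorem 5.2.** *There is an absolute $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1)$ there are a ten-state MDP with uniform $\eta$ satisfying Assumption 4.1, an initial parameter $\theta_0$, and $c_0>0$ such that, for $g=\gamma$ and every $c\in(0,c_0]$,*
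$$\mathbb P\Big(\max_{0\le t\le T}J(\theta_t)\le J^*-\frac H{13}\Big)\ge1-\mathcal O\Big(\frac{\log T}{\sqrt T}\Big).$$

By Proposition 3.2(b), the unbiased mean flow converges to $J^*$ from the same $\theta_0$.

Both lower bounds are proved for every $\zeta$-path with $\zeta$ small. They therefore also hold for the mean flow, which has no noise and an exact critic.

These are worst-case, asymptotic statements. The constants in $\mathcal O(\cdot)$ depend on the instance and on $c$, and they are very large. Theorem 5.1 uses a highly nonuniform $\eta$. Theorem 5.2 uses a nonuniform initial policy, and its $\gamma_0$ is very close to $1$.

### 5.1. Proof Sketch

**Step 1: A constant bias drives a clock.** Give a state two actions whose true values differ by $A_0\le|\chi|$, and let the bias cancel this difference. The actor is then indifferent, although the state's value still depends on its policy. Weak links between such states realize any affine dynamics for $y'$ as a function of $p$. We choose a ring that oscillates forever, with each phase much longer than the whole past.

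**Step 2: The clock enlarges its own oscillation.** A state learns only when it is visited. If nearly all its visits come from one action of a clock state, it learns while that action is played and keeps its decision afterwards. Such a state can be made to switch to an option just before that option loses value. A binary tree of these states multiplies the amplitude by $5/4$ per level, until it reaches $11$.

**Step 3: The oscillation hides a reward stream.** A corridor pays $1$ per step and has an exit at every state. Odd exits lead to the root of the tree, and even exits pay its midrange value. The clock sends visits to odd states when the root is high and to even states when it is low. Each state thus learns to exit, and the corridor's return of nearly $H$ is never collected.

For Theorem 5.2, self-loops accumulate the bias over $H/4$ steps. This replaces the tree, and a two-state cycle replaces the corridor.

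## 6. Conclusion

Putting the restarted state in the actor's TD error costs at most one reward at equilibrium, and $H-\mathcal O(1)$ along the iterates in the worst case. The bias disappears if one sets $g=1$ or evaluates the TD error at a true successor. We leave open whether a loss of $H-\mathcal O(1)$ is possible with uniform restarts, a uniform initial policy and polynomially many states at once.

# Supplementary Material

## A. Notation

**Specifying an MDP.** Our MDPs have two absorbing states, $\oplus$ and $\ominus$, which pay $1$ and $0$ under both actions. For every other state-action pair we give a reward $r$, a *payment* $b\ge0$, and *weights* $K(s'|s,a)\ge0$ on the nonabsorbing states, subject to
$$hb+\sum_{s'}K(s'|s,a)\le\gamma.\tag{2}$$
The next state is $s'$ with probability $K(s'|s,a)/\gamma$, is $\oplus$ with probability $hb/\gamma$, and is $\ominus$ otherwise. Then
$$Q=r+b+KV,\qquad n(s')=\eta(s')+\sum_{s,a}n(s)\pi(a|s)K(s'|s,a).$$
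Rewards enter the bias $\chi\Delta r$, but payments do not.

**Smoothing.** To obtain Assumption 4.1, mix $P$ and $\eta$ with weight $\xi$ of the uniform distribution. As $\xi\to0$, the functions $Q$, $J$ and $F$ converge uniformly in $p$. For small $\xi$, every $\zeta/2$-path of the smoothed MDP is therefore a $\zeta$-path of the original.

**The clock.** For $k\ge2$, the clock states are $x_\circ,x_\bullet,x_1,\dots,x_{2k}$, with numerical indices taken modulo $2k$. We write $p_j$ for $p_{x_j}$, and likewise for other quantities. Set $q_j=2p_j-1$ for $1\le j\le k$, and extend by $q_{j+k}=-q_j$. Given $\lambda,\vartheta>0$, define the affine functions
$$\ell_\circ=\vartheta,\qquad\ell_\bullet=p_\circ-\tfrac34,$$
$$\ell_j=q_{j-1}+(1-\lambda)q_j+10(1-p_\bullet),\qquad\ell_{j+k}=-\ell_j\qquad(1\le j\le k).$$
The states $x_\circ,x_\bullet$ serve only to start the ring from $y=0$.

All statements about a path apply at those times at which it is defined.

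## B. Preliminary Lemmas

**Lemma B.1.** *If $y_s>0$, then $1-2/y_s\le p_s\le1/2+y_s/16$. Changing the sign of $y_s$ replaces $p_s$ by $1-p_s$.*

**Lemma B.2** (Clock). *Let $R\ge2$, $0<\varepsilon\le1/10$ and $\rho>0$. Set*
$$\lambda=\frac1{3000R},\quad\Lambda=\frac{30}\lambda,\quad\varepsilon_0=\frac{\lambda\varepsilon}5,\quad\vartheta=\frac{\varepsilon_0^2}4,\quad\zeta_0=\frac\vartheta8,\quad\sigma_0=\frac{1000}{\vartheta\rho}.$$
*Suppose the clock coordinates are continuous and satisfy*
$$\Big|y_x(\tau)-\rho\int_0^\tau\ell_x(p)\Big|\le\zeta_0(1+\rho\tau).\tag{3}$$
*Then there are times $\sigma_0<\sigma_1'<\sigma_1<\sigma_2'<\cdots$ with*
$$R\sigma_{i-1}\le\sigma_i',\qquad\sigma_i=(1+\varepsilon)\sigma_i'\le\Lambda\sigma_{i-1},$$
*such that on $[\sigma_{i-1},\sigma_i']$ we have $p_j\ge1-\varepsilon$ and $p_{j+k}\le\varepsilon$ for all $i\le j<i+k$.*

We call $[\sigma_{i-1},\sigma_i']$ *phase $i$*. The gaps between phases up to time $\sigma_i$ have total length at most $2\varepsilon\sigma_i$.

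**Lemma B.3** (Latch). *In the setting of Lemma B.2, let $m,w>0$, $j\ge1$, $M=2+2H^2/m$ and $\varepsilon\le m/(5H^2\Lambda^{k+1})$. Suppose $z(0)=0$ and $|z'|\le H^2w(p_j+\varepsilon)$.*

*(a) If $\pm z'\ge2mw$ on $[\tau',\tau'']$, then $\pm z(\tau)\ge mw\tau$ on $[M\tau',\tau'']$.*

*(b) If $z(\sigma_j')\le-mw\sigma_j'$, then $z(\tau)\le-\varepsilon w\tau$ on $[\sigma_j',\sigma_{j+k}]$.*

**Lemma B.4** (Corridor). *Let $u_1,\dots,u_L$ satisfy $Q(u_i,1)=1+\gamma V(u_{i+1})$, with $V(u_{L+1})=0$. Let the exit value $Q(u_i,0)\ge0$ depend only on the parity of $i$. Suppose every state of one parity has $p\le3/5$.*

*(a) Every $V(u_i)$ is at most $4$ plus the larger exit value.*

*(b) If the other parity has an exit value larger by at least $5$, then $\Delta Q\le-2/5$ at all states of that other parity.*

## C. Markovian Noise

Fix $c\le1$. Call a process $(X_t)_{t\le T}$ *negligible* if, for every $\zeta>0$,
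$$\mathbb P\big(\exists t\le T:|X_t|>\zeta(1+\alpha t)\big)=\mathcal O(\log T/\sqrt T).$$

**Lemma C.1.** *A martingale with $\mathbb EX_t^2\le C\alpha(1+\alpha t)^2$ is negligible.*

**Lemma C.2.** *Under Assumptions 4.1 and 4.2, let $G(s,\theta,\omega)$ be bounded and Lipschitz in $(\theta,\omega)$ for $\|\omega\|\le\bar\omega$. Then*
$$\alpha\sum_{i<t}\Big(G(s_i,\theta_i,\omega_i)-\sum_s\mu_{\theta_i}(s)G(s,\theta_i,\omega_i)\Big)$$
*is negligible. The same holds with $(\hat s_i,\nu)$ in place of $(s_i,\mu)$.*

## D. Proof of Main Theorems

### D.1. The MDP of Theorem 5.1

Let $\bar d$ be the least integer with $A_0:=11(4/5)^{\bar d}\le\min(1,|\chi|)$. Put
$$A_d=(5/4)^dA_0,\quad k=2^{\bar d},\quad\eta_0=\frac h{2k+2},\quad m=\frac{\eta_0A_0}{20},\quad M=2+\frac{2H^2}m.$$
Take the clock parameters of Lemma B.2 with $R=M^{\bar d+1}$ and $\varepsilon=m/(5H^2\Lambda^{k+1})$. Note that $\varepsilon H\le A_0/200$. Let $L$ be the least odd integer with $\gamma^L\le h$.

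The parameters $\kappa,w_*,N,\zeta$ will be chosen in that order. In D.1 and D.2, the constants in $\mathcal O(\cdot)$ are polynomial in $H$ and $k$ and do not depend on these four parameters.

**Clock states.** Choose rewards in $[0,1]$ with $\chi\Delta r(x)=-A_0$, and payments $b(x,a)=1+aA_0-r(x,a)$. Substitute $(V(x')-1)/A_0$ for each $p_{x'}$ in $\ell_x$. Write the result as $\ell^1_x(V)-\ell^0_x(V)$, where both terms are affine with nonnegative coefficients. Add $\kappa\ell^a_x(V)$ to $Q(x,a)$, the constant as a payment and the other coefficients as weights.

**Tree.** Take a complete binary tree whose leaves, from left to right, are $x_1,\dots,x_k$. A node $v$ of height $d+1$ has reward $0$ and
$$Q(v,1)=\tfrac14+\tfrac12A_d+\tfrac34V(\text{left child}),\qquad Q(v,0)=\tfrac14+\tfrac34V(\text{right child}).$$

**Corridors.** Take $N$ disjoint corridors $u_1,\dots,u_L$ as in Lemma B.4, with reward $1$ under both actions. The exit value is $1+\gamma V(\mathrm{root})$ for odd $i$ and $1+6.5\gamma$ for even $i$.

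**Entrance.** The state $e$ has reward $0$. Action $0$ has payment $19$. Action $1$ puts weight $\gamma/N$ on the first state of each corridor. The initial distribution has mass $\gamma$ at $e$ and $\eta_0$ at each clock state.

**Gates.** Call the corridor states and the tree nodes of positive height *inner*. Each inner state $s$ receives a weight $w_s$ from action $1$ of one clock state $x_{j(s)}$, its *gate*.

- For a node of height $d$, the gate is the first leaf of its right subtree, and $w_s=\kappa^2(\varepsilon/2)^d/k$.
- For $u_i$, the gate is $x_1$ if $i$ is odd and $x_{k+1}$ if $i$ is even. The weight is $w_s=(w_*/N)(\varepsilon/2)^{L+1-i}$, where $w_*\le w_{\rm root}/2$.

The gate weights sum to at most $\kappa^2$. Condition (2) holds at the clock states for small $\kappa$, and elsewhere because $h\le0.04$. At a tree node, for instance, it follows from $5.65h\le1/4$.

Entering and traversing a corridor gives
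$$J^*\ge\gamma^2(1-\gamma^L)H\ge H-3.$$

For every policy and every clock state, $0\le V(x)-1-A_0p_x\le\mathcal O(\kappa)$. Hence
$$\Delta Q(x)=A_0+\mathcal O(\kappa),\qquad D_x=\kappa\big(\ell_x(p)+\mathcal O(\kappa)\big).\tag{4}$$
Take $\kappa$ so small that $V(x)\le1+A_0p_x+A_0/200$ and $\Delta Q(x)\ge A_0/2$. Induction on the height then gives, for every policy and every node of height $d$,
$$V(v)\le1+1.01A_d.\tag{5}$$
Since $A_{\bar d}=11$, both exit values are at most $13.11$.

For an inner state, split $n(s)=n^{\rm g}(s)+n^{\rm e}(s)$ according to whether the inner states were last entered through a gate or from $e$. The inner graph is acyclic, so each entry produces at most one visit to $s$. The gate weights of the inner states strictly upstream of $s$ sum to at most $\varepsilon w_s$. Therefore
$$\eta_0w_sp_{j(s)}\le n^{\rm g}(s)\le Hw_s(p_{j(s)}+\varepsilon),\qquad n^{\rm e}(s)\le p_e/N_s,\tag{6}$$
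where $N_s=1$ in the tree and $N_s=N$ in the corridors. Similarly, every clock state satisfies
$$0\le n(x)-\eta_0\le\mathcal O(\kappa)+p_e.\tag{7}$$

### D.2. The clock runs

Fix a $\zeta$-path with $y(0)=0$ and $\zeta\le1/4$. Let $[0,\hat\tau]$ be the maximal interval on which the following holds at every time:

$(\ast)$ For at least one parity, all corridor states of that parity have $p\le3/5$.

We work on $[0,\hat\tau]$ through D.4, where we show that it is the whole domain.

Lemma B.4(a) bounds all corridor values by $17.11$. Hence $J\le19$ and $F_e\le-1.7$. It follows that $y_e(\tau)\le-\tau$ for $\tau\ge1$. Lemma B.1 gives $p_e\le\min(1,2/\tau)\le3/(1+\tau)$, so
$$\int_0^\tau p_e\le3\log(1+\tau)\le3\sqrt\tau.\tag{8}$$

Put $\rho=\kappa\eta_0$. By (4) and (7), $F_x=\rho(\ell_x+\mathcal O(\kappa+p_e))$. By (8), the left side of (3) is at most
$$\mathcal O(\rho\kappa\tau+\rho\sqrt\tau)+\zeta(1+\tau)\le\big(\mathcal O(\sqrt\kappa)+\zeta/\rho\big)(1+\rho\tau).$$
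Fix $\kappa$ so that this $\mathcal O(\sqrt\kappa)$ term is at most $\zeta_0/2$, and require $\zeta\le\rho\zeta_0/2$. Lemma B.2 then applies.

For an inner state define $z_s(\tau)=\int_0^\tau n^{\rm g}(s)D_s$. Here $D_s=\Delta Q(s)\in[-H,H]$, so (6) and (8) give
$$|y_s-z_s|\le(3H/N_s)\log(1+\tau)+\zeta(1+\tau).\tag{9}$$
By (6), Lemma B.3 applies to $z_s$ with $w=w_s$ and any $j\equiv j(s)\pmod{2k}$. The hypothesis of part (a) holds whenever $p_{j(s)}\ge1/2$ and $\pm D_s\ge A_0/5$.

### D.3. The tree enlarges the oscillation

Let $\tau_1=\max\{\sigma_0,(12H/(\varepsilon w_{\rm root}))^2\}$, and require $\zeta\le\varepsilon w_{\rm root}/8$. For $\tau\ge\tau_1$ and an inner node $v$, the right side of (9) is at most $\varepsilon w_v\tau/2$. Moreover $\varepsilon w_v\tau/2\ge2/\varepsilon$. By Lemma B.1,
$$z_v\ge\varepsilon w_v\tau\ \Rightarrow\ p_v\ge1-\varepsilon,\qquad z_v\le-\varepsilon w_v\tau\ \Rightarrow\ p_v\le\varepsilon.\tag{10}$$
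Call a node of height $d$ *high* if $V\ge1+0.99A_d$, and *low* if $V\le1+0.01A_d$.

**Lemma D.1.** *Let $o$ be a multiple of $2k$ with $\sigma_o\ge\tau_1$. Let $v$ have height $d$ and leaves $x_i,\dots,x_j$.*

*(a) For $1\le l\le i$, the node $v$ is high on $[M^d\sigma_{o+l-1},\sigma'_{o+l}]$.*

*(b) For $j<l\le k+1$, it is low throughout phase $o+l$.*

*Proof.* For leaves this follows from Lemma B.2. Suppose it holds at height $d$. Let $v$ have height $d+1$ and gate $x_f$, so $i<f\le j$.

(a) On $[M^d\sigma_{o+l-1},\sigma'_{o+l}]$ the left child is high and $p_f\ge1-\varepsilon$. By (5),
$$D_v\ge\tfrac12A_d-0.015A_d\ge A_0/5.$$
Lemma B.3(a) and (10) give $p_v\ge1-\varepsilon$ on $[M^{d+1}\sigma_{o+l-1},\sigma'_{o+l}]$. There,
$$V(v)\ge1+1.2425A_d-\varepsilon H\ge1+0.99A_{d+1}.$$

(b) On $[M^d\sigma_{o+f-1},\sigma'_{o+f}]$ the left child is low, the right child is high, and $p_f\ge1-\varepsilon$. Hence $D_v\le(0.5-0.735)A_d\le-A_0/5$. Since $R\ge M^{d+1}$, both parts of Lemma B.3 apply. With (10), they give $p_v\le\varepsilon$ on $[\sigma'_{o+f},\sigma_{o+f+k}]$.

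This interval contains phase $o+l$ for every $j<l\le k+1$. In these phases the right child is low, so
$$V(v)\le1+0.0075A_d+\varepsilon H\le1+0.01A_{d+1}.\qquad\square$$

### D.4. The corridors stay shut

Let $o_0$ be the least nonnegative multiple of $2k$ with $\sigma_{o_0}\ge\tau_1$. Then $\sigma_{o_0+1}\le\tau_2:=\Lambda^{2k+1}\tau_1$. Set
$$w_*=\min\Big\{\frac{w_{\rm root}}2,\frac1{6H^2\tau_2}\Big\},\qquad\underline w=w_*(\varepsilon/2)^L,\qquad N=\Big\lceil12H\log\frac{6H}{\varepsilon\underline w}\Big\rceil.$$
Our last requirement on $\zeta$ is $\zeta\le\varepsilon\underline w/(2N)$.

For $0<a\le1$ we have $\log(1+\tau)\le\log(1/a)+a\tau$. Take $a=\varepsilon\underline w/(6H)$ and use $w_s\ge\underline w/N$. At a corridor state, the right side of (9) is then at most $1/2+\varepsilon w_s\tau$.

Say that a parity is *held* at time $\tau$ if all its states satisfy $z_s\le1/2-\varepsilon w_s\tau$. These states have $y_s\le1$, and hence $p_s\le9/16$. Both parities are held on $[0,\tau_2]$, because there $z_s+\varepsilon w_s\tau\le3H^2w_*\tau_2\le1/2$.

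Let $o\ge o_0$ be a multiple of $2k$, and suppose that the even parity is held throughout phase $o+1$. This is true for $o=o_0$.

On $[M^{\bar d}\sigma_o,\sigma'_{o+1}]$ the root is high, so the odd exit value exceeds the even one by at least $5.39\gamma>5$. Lemma B.4(b) gives $D_s\le-2/5$ at all odd states, whose gate has $p_1\ge1-\varepsilon$. By both parts of Lemma B.3, the odd parity is held on $[\sigma'_{o+1},\sigma_{o+k+1}]$.

That interval contains phase $o+k+1$. In this phase the root is low, the even exit value exceeds the odd one by at least $5.39\gamma$, and $p_{k+1}\ge1-\varepsilon$. The same argument shows that the even parity is held on $[\sigma'_{o+k+1},\sigma_{o+2k+1}]$. This contains phase $o+2k+1$, which completes the induction.

So at every time in $[0,\hat\tau]$, some parity has all its probabilities at most $9/16<3/5$. By continuity, $\hat\tau$ is the end of the path. We have proved that **$J\le19$ along every $\zeta$-path from $0$.**

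### D.5. Completing the proof of Theorem 5.1

Smooth the MDP so that $J$ changes by at most $1$ and $F$ by at most $\zeta/2$. Then $J^*\ge H-4$, and Proposition 4.3 with tolerance $\zeta/2$ proves (a).

The number $k$ is polynomial in $\max(1,1/|\chi|)$. In turn, $L$, $\log\Lambda$, $\log(1/\varepsilon)$, $\log(1/\kappa)$, $\log\tau_2$ and $\log(1/\underline w)$ can be taken polynomial in $H$ and $k$. The same holds for $N$ and for the number of states.

For (b), let $a^*$ play action $0$ at the last state of each corridor and action $1$ elsewhere. Order the nonabsorbing states as follows: the clock, the tree by increasing height, the corridors backwards, and $e$. We claim that, before smoothing, $a^*(s)$ is better than the other action by at least $A_0/5$ whenever all earlier states follow $a^*$.

- At a clock state, $\Delta Q\ge A_0/2$.
- At a node of height $d+1$, both children have value at least $1+A_d$, so the claim follows from (5). In particular, the odd exit value $U$ is the larger one, and $12\le U\le13.11$.
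- At $u_L$, the two action values are $U$ and $1$.
- At an earlier corridor state, backward induction gives $Q(u_i,1)\ge1+\gamma U\ge U+0.47$.
- At $e$, we have $Q(e,1)\ge\gamma^2H\ge23$.

Take $\xi$ small enough that these margins remain at least $A_0/10$. Then $a^*$ is greedy for its own values in the smoothed MDP, so it is optimal. By uniform continuity, there is $\varepsilon'>0$ such that the margins are at least $A_0/20$ when all earlier states are within $\varepsilon'$ of $a^*$.

Let $\zeta'=A_0\min_s\eta(s)/40$, and consider a $\zeta'$-path for the coefficient $1$, so that $D=\Delta Q$. If the states before $s$ are within $\varepsilon'$ of $a^*$ from time $\tau'$ onward, then
$$(2a^*(s)-1)\,y_s(\tau)\ge2\zeta'(\tau-\tau')-H^2\tau'-\zeta'(1+\tau)\longrightarrow\infty.$$
By induction, $J\to J^*$ uniformly over such paths. Proposition 4.3 and $hc\sqrt T\to\infty$ prove (b). $\square$

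### D.6. Proof of Theorem 5.2

Here $\chi=h/\gamma$, and the constants in $\mathcal O(\cdot)$ are absolute. Use the clock with $k=R=2$ and $\varepsilon=10^{-4}\Lambda^{-4}$. Let $\kappa$ be a small absolute constant, and let $h\le\varepsilon$ be sufficiently small. The ten states are the six clock states, two states $u_1,u_3$ indexed modulo $4$, and $\oplus,\ominus$. Put $\eta_x=(1+\gamma)/10$ for $x\in\{x_1,x_3\}$, and $\eta_x=1/10$ for the other clock states.

**Construction.** Each clock state has weight $1-4h$ on itself under both actions. Action $0$ has reward $1$. Action $1$ has reward $0$ and payment $1/\gamma$.

Let $W=V-H/4$. Substitute $4\gamma W(x')$ for each $p_{x'}$ in $\ell_x/\eta_x$. Write the result as a linear combination of $1$, $-W(x)$ and the differences $W(x')-W(x)$. Assign terms with positive coefficients to action $1$ and the others to action $0$. For a coefficient of absolute value $f$, add $\kappa hf$ times the term to that action's value, as follows:

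- for $1$, add a payment $\kappa hf$;
- for $-W(x)$, replace weight $\kappa hf$ of the self-loop by a payment $\kappa f/4$;
- for $W(x')-W(x)$, move weight $\kappa hf$ from the self-loop to $x'$.

For $j\in\{1,3\}$, under action $1$ at $x_j$, replace weight $1/2$ of the self-loop by weight $1/(2\gamma)$ on $u_j$. Give $u_j$ rewards $0$ and $0.45$, with
$$Q(u_j,0)=\gamma V(x_j),\qquad Q(u_j,1)=0.45+\gamma V(u_{j+2}).$$
At a clock state, the left side of (2) is at most $1-4h+1.5h/\gamma+\mathcal O(\kappa h)\le\gamma$.

**The clock runs.** Put $\rho=\kappa/4$. Start from $y=0$, except that
$$y_{u_j}(0)=-\big(2H\Lambda^3\sigma_0+1+4/(\kappa h)^2\big).$$
Consider a $\zeta$-path, on the maximal initial interval where both $p_{u_j}\le\kappa^2h^2$. There $V(u_j)=\gamma V(x_j)+\mathcal O(\kappa^2h)$. The Bellman equations at the clock states read
$$4W(x)=p_x/\gamma+\mathcal O\big(\kappa+\kappa\max_{x'}|W(x')|\big),$$
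so $W(x)=p_x/(4\gamma)+\mathcal O(\kappa)$. The equations for the visit counts give
$$n(u_j)=\frac1{10}+\frac{n(x_j)p_j}{2\gamma}+\mathcal O(\kappa^2h),\qquad4h\,n(x)=\eta_x+\mathcal O(\kappa).$$
The bias cancels the difference $1/\gamma-1$, so $D_x=\kappa h(\ell_x+\mathcal O(\kappa))/\eta_x$. Hence $F_x=\rho(\ell_x+\mathcal O(\kappa))$. For small $\kappa$ and $\zeta=\rho\zeta_0/2$, Lemma B.2 applies.

**The cycle stays shut.** We have
$$D_{u_j}=\tfrac15+\tfrac14(p_{j+2}-p_j)+\mathcal O(\kappa+h).$$
In a phase with $p_j\ge1-\varepsilon$, this gives $D_{u_j}\le-1/25$. Also $n(u_j)\ge H/50$ there, so $F_{u_j}\le-H/1250$. In the other phases $F_{u_j}\le1+\varepsilon H\le2\varepsilon H$. At all times $F_{u_j}\le H$.

Let $\tau\in[\sigma_{i-1},\sigma_i]$ with $i\ge4$. One of the phases $i-3,i-2,i-1$ has $p_j\ge1-\varepsilon$, and its length is at least $\sigma_{i-4}\ge\sigma_i/\Lambda^4$. Thus
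$$\int_0^\tau F_{u_j}\le H\sigma_0+4\varepsilon H\sigma_i-\frac{H\sigma_i}{1250\Lambda^4}\le H\sigma_0-\tau.$$
For $\tau\le\sigma_3$ the integral is at most $H\Lambda^3\sigma_0$. In both cases $y_{u_j}(\tau)\le-4/(\kappa h)^2$, so $p_{u_j}\le\kappa^2h^2/2$. By continuity, the interval is the whole domain.

**The loss.** Along the path, $V\le H/4+1$ at $x_1,x_3,u_1,u_3$. The optimal values satisfy $V^*(u_j)\ge0.45H$ and
$$V^*(x_j)\ge(\tfrac12-5h)V^*(x_j)+0.225H,$$
so $V^*(x_j)\ge0.45H-4.5$. Therefore $J^*-J\ge0.08H-2.2\ge H/13+1$ for large $H$. Smoothing keeps $\eta$ uniform, and Proposition 4.3 completes the proof. $\square$

## E. Proof of Propositions

**Proof of Proposition 3.1.** Given $(\hat s_t,\hat a_t)=(s,a)$, the mean of $\hat\delta_t$ is $r(s,a)+g\gamma(P\omega_t)(s,a)$ plus terms independent of $a$. Hence
$$\mathbb E[\hat\delta_t(\hat a_t-p_s)\mid\hat s_t=s]=p_s(1-p_s)\,\Delta(r+g\gamma P\omega_t)(s).\tag{11}$$
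Finally, $\Delta(r+g\gamma PV)=gD$ and $\nu=hn$. $\square$

**Proof of Proposition 3.2.** Let $a^*$ be an optimal deterministic policy with visit counts $n^*$. Put $X=J^*-J(p)$ and $G=\sum_sn^*(s)(a^*(s)-p_s)D_s$. The performance difference identity (Kakade & Langford, 2002) states that $X=\sum_sn^*(s)(a^*(s)-p_s)\Delta Q(s)$. Thus
$$gX=gG+(1-g)\Big(\sum_sn^*(s)r_p(s)-J^*\Big),$$
where $r_p(s)$ is the mean reward under $p$. The bracket lies in $[-H,H-X]$. Use its upper bound if $g\le1$. Use its lower bound and $X\le gX$ if $g>1$. In both cases,
$$X\le gG+|1-g|H.$$

(a) At an equilibrium, $G\le0$.

(b) If $V$ converges, so does $D$. If the limit of $D_s$ is nonzero, then $y_s$ diverges with the same sign, since $n(s)\ge\eta(s)>0$. Hence $\limsup G\le0$. For $g=1$, the derivative $V'=(I-\gamma P_p)^{-1}(p_s'\Delta Q(s))_s$ is nonnegative, so $V$ converges.

(c) Along this flow, $(a^*(s)-p_s)D_s$ is the derivative of $\log\pi(a^*(s)|s)$. Hence $\int_0^\tau G\le H\log2$. This is the regret argument used by Agarwal et al. (2021). $\square$

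**Proof of Proposition 4.3.** Let $C$ denote constants independent of $c\le1$ and $T$. Let $\mathcal F_t$ be the history before the actions at time $t$ are drawn. Both TD errors are bounded, and $V_\theta$ and $F$ are bounded and Lipschitz in $\theta$.

**Step 1: the critic.** Put $E_t=\omega_t-V_{\theta_t}$. The projection is nonexpansive and fixes $V_{\theta_{t+1}}$, so
$$\|E_{t+1}\|^2\le\|E_t\|^2+2\beta\delta_tE_t(s_t)+C(\alpha+\beta^2).$$
The term $\delta_tE_t(s_t)$ is a bounded martingale difference plus a function of the kind in Lemma C.2. By (1), the stationary mean of that function is at most $-\lambda_0\|E_t\|^2$. Multiply by $c$, sum, and apply Lemmas C.1 and C.2:
$$2\lambda_0\alpha\sum_{i<t}\|E_i\|^2\le Cc+C(c+\beta)\alpha t+(\text{negligible}).$$
With probability $1-\mathcal O(\log T/\sqrt T)$, the right side is at most $Cc(1+\alpha t)$ for all $t\le T$. On that event, the Cauchy–Schwarz inequality gives
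$$\alpha\sum_{i<t}\|E_i\|\le C\sqrt c\,(1+\alpha t).\tag{12}$$

**Step 2: the actor.** Fix $s$ and write $y_t=Y(\theta_{t,s})$. We have $|Y''|\le Y'\le4+|Y|$, so $Y'$ changes by a bounded factor in one step. Also $Y'(\theta_s)\,\mathbb E_{a\sim\pi_\theta(\cdot|s)}(a-p_s)^2=1$. Taylor's formula and (11) therefore give
$$\mathbb E[y_{t+1}-y_t\mid\mathcal F_t]=\alpha\mathbf 1\{\hat s_t=s\}\,gD_s+\mathcal O(\alpha\|E_t\|+\alpha^2),$$
$$\mathbb E[(y_{t+1}-y_t)^2\mid\mathcal F_t]\le C\alpha^2(4+|y_t|).$$
Let $X_t$ be the martingale part of $y_t$. Since $|y_t|\le C(1+\alpha t)+|X_t|$,
$$\mathbb EX_t^2\le C\alpha(1+\alpha t)\Big(1+\alpha t+\sqrt{\mathbb EX_t^2}\Big).$$
Solving this inequality gives $\mathbb EX_t^2\le C\alpha(1+\alpha t)^2$, so $X$ is negligible.

**Step 3: conclusion.** Lemma C.2 replaces $\mathbf 1\{\hat s_t=s\}$ by $\nu(s)=hn(s)$ at negligible cost. With (12), and with the required probability, we obtain for all $s$ and all $t\le T$
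$$\Big|y_t-y_0-gh\alpha\sum_{i<t}F_s(p(\theta_i))\Big|\le C\sqrt c\,(1+\alpha t).$$
Along the interpolation, each logit lies between its two neighbouring iterates. Replacing the sum by the integral thus adds an error $\mathcal O(\alpha\tau)$. It remains to choose $c_0$ small. $\square$

## F. Proof of Preliminary Lemmas

**Proof of Lemma B.1.** We have $dp/dy=p^2(1-p)^2\le1/16$. For $\theta>0$, $y\le4\sinh\theta\le2e^\theta$ and $1-p\le e^{-\theta}$. The function $Y$ is odd. $\square$

**Proof of Lemma B.2.** Rescale time so that $\rho=1$. Extend the path to $[0,\infty)$ by solving $y_x'=\ell_x$, which preserves (3). Put $Z_x=\int_0^\tau\ell_x$ and $\tau_0=1/\vartheta$. Then $Z_{j+k}=-Z_j$ and $|Z_j|\le12\tau$.

For $\tau\ge\tau_0$, the inequality $Z_x\ge\varepsilon_0\tau$ implies $y_x\ge\varepsilon_0\tau/2\ge2/\varepsilon_0$. By Lemma B.1 and symmetry,
$$Z_x\ge\varepsilon_0\tau\ \Rightarrow\ p_x\ge1-\varepsilon_0,\qquad Z_x\le-\varepsilon_0\tau\ \Rightarrow\ p_x\le\varepsilon_0.\tag{13}$$
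In particular, $Z_j\ge\varepsilon_0\tau$ implies $q_j\ge1-2\varepsilon_0$ for every integer $j$.

**Step 1: the start.** On $[0,\tau_0]$ the error in (3) is at most $1/4$. Hence $y_\circ\le5/4$ and $p_\circ<3/4$. It follows that $Z_\bullet\le0$ and $p_\bullet\le3/5$. So $\ell_j\ge2$ and $Z_j(\tau_0)\ge2\tau_0$ for $1\le j\le k$.

After $\tau_0$, such a coordinate has $Z_j'\ge-2\lambda$ as long as $Z_j\ge\varepsilon_0\tau$. Since $\sigma_0=1000\tau_0$ and $\lambda\le1/6000$, it stays above $\tau_0$ until $\sigma_0$.

For $\tau\ge40\tau_0$ we have $y_\circ\ge3\vartheta\tau/4\ge30$, so $\ell_\bullet\ge1/6$. Hence, for $\tau\ge\sigma_0$,
$$Z_\bullet\ge-30\tau_0+(\tau-40\tau_0)/6\ge\tau/10.$$
By (13), for all $j$ and all $\tau\ge\sigma_0$,
$$|Z_j'-q_{j-1}-(1-\lambda)q_j|\le10\varepsilon_0,\qquad|Z_j'|\le3.\tag{14}$$

**Step 2: one phase.** Assume that at time $\sigma_{i-1}$,
$$Z_i\ge\sigma_{i-1}/1000,\qquad Z_j\ge\varepsilon_0\sigma_{i-1}\quad(i<j<i+k).\tag{15}$$
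Step 1 proves this for $i=1$. Let $\sigma_i'$ be the first later time at which $Z_i=\varepsilon_0\tau$.

While $Z_i,\dots,Z_{i+k-1}\ge\varepsilon_0\tau$, (13) and (14) give $Z_j'\ge1$ for $i<j<i+k$. These inequalities therefore persist until $\sigma_i'$, and (13) gives the asserted probabilities.

Since $q_{i-1}=-q_{i+k-1}$ and $\varepsilon_0\le\lambda/50$, we also have $-2\lambda\le Z_i'\le-\lambda/2$. Consequently
$$R\sigma_{i-1}=\frac{\sigma_{i-1}}{3000\lambda}\le\sigma_i'\le\frac{25\sigma_{i-1}}\lambda.$$

**Step 3: the gap.** Set $\sigma_i=(1+\varepsilon)\sigma_i'\le\Lambda\sigma_{i-1}$. For $i<j<i+k$ we have $Z_j(\sigma_i')\ge\sigma_i'/2$, so (14) gives $Z_j\ge\tau/10$ on $[\sigma_i',\sigma_i]$. On this interval $q_{i-1}\le-1+2\varepsilon_0$, and hence $Z_i'\le-\lambda/2$. Therefore
$$Z_i(\sigma_i)\le(\varepsilon_0-\lambda\varepsilon/2)\sigma_i'\le-\varepsilon_0\sigma_i.$$
Since $Z_{i+k}=-Z_i$, this proves (15) for $i+1$. $\square$

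**Proof of Lemma B.3.** (a) For $\tau\in[M\tau',\tau'']$,
$$\pm z(\tau)\ge2mw(\tau-\tau')-2H^2w\tau'=mw(2\tau-M\tau')\ge mw\tau.$$

(b) In phases $j+1,\dots,j+k$ we have $p_j\le\varepsilon$. Including the gaps, the integral of $p_j+\varepsilon$ over $[\sigma_j',\sigma_{j+k}]$ is at most $4\varepsilon\sigma_{j+k}$. On the other hand,
$$m\sigma_j'\ge m\Lambda^{-k-1}\sigma_{j+k}\ge5H^2\varepsilon\sigma_{j+k}.$$
Hence $z(\tau)\le-H^2w\varepsilon\sigma_{j+k}\le-\varepsilon w\tau$. $\square$

**Proof of Lemma B.4.** Call the parity with $p\le3/5$ the first parity. Both parts use backward induction from $V(u_{L+1})=0$.

(a) Let $U$ be the larger exit value. At a state of the first parity, $V\le(1-p)U+p(U+5)\le U+3$. At a state of the other parity, $V\le\max(U,U+4)=U+4$.

(b) Let $U\ge5$ be the exit value of the other parity. At a state of the first parity, $V\le(1-p)(U-5)+p(U+1)\le U-7/5$. At a state of the other parity, $Q(\cdot,1)\le U-2/5$, and so $V\le U$. $\square$

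## G. Proof of Markovian Noise

**Proof of Lemma C.1.** Consider the block $2^j\le1+\alpha t<2^{j+1}$. By Doob's inequality, $|X_t|$ exceeds $\zeta2^j$ somewhere in this block with probability at most $4C\alpha/\zeta^2$. There are $\mathcal O(\log T)$ blocks. $\square$

**Proof of Lemma C.2.** The matrix $P_p$ is positive on the compact cube of policies. Hence $\mu_p$ and $(I-P_p+\mathbf 1\mu_p^\top)^{-1}$ are bounded and Lipschitz in $p$, and so in $\theta$. Write $G_i=G(\cdot,\theta_i,\omega_i)$ and
$$\Psi_i=(I-P_{\theta_i}+\mathbf 1\mu_{\theta_i}^\top)^{-1}G_i.$$
Then $\Psi_i-P_{\theta_i}\Psi_i=G_i-(\mu_{\theta_i}^\top G_i)\mathbf 1$. The $i$-th summand therefore equals
$$\big[\Psi_i(s_{i+1})-(P_{\theta_i}\Psi_i)(s_i)\big]+\big[\Psi_i(s_i)-\Psi_{i+1}(s_{i+1})\big]+\big[\Psi_{i+1}(s_{i+1})-\Psi_i(s_{i+1})\big].$$
After multiplication by $\alpha$, the first terms sum to a martingale with second moment $\mathcal O(\alpha^2t)$, which is negligible by Lemma C.1. The second terms telescope to $\mathcal O(\alpha)$. The third terms sum to $\mathcal O(\alpha\beta t)$, because $(\theta_i,\omega_i)$ moves by $\mathcal O(\beta)$ per step. These last two sums are negligible since $\beta\to0$.

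The kernel $\widehat P$ is also positive, so the same proof applies to the actor's chain. $\square$
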